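# Unequal Variances, Spline Smoothing and the Price of Choosing the Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely an estimate can match the best smoothing spline when the errors are Gaussian with known covariance and the loss is the unweighted sum of squared errors at the data points. Suppose that the eigenvalues of the covariance lie in $[1,\kappa]$ and that the best spline has risk at most $r$, where $r$ is at least twice the number of regression functions. In the worst case over generalized splines and covariances, the minimax excess risk is, up to absolute constants,
$$\kappa\log\{1+\min(r,\kappa)^2/\kappa\}.$$
One estimate attains this for all $r$. Its risk is always within a factor $O(\sqrt\kappa)$ of that of the best spline. For large $\kappa$ and sample size, no estimate improves the order of this factor, even for cubic splines with equally spaced, independent observations having just two different variances.

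## 1. Introduction

Suppose that we observe
$$y_i=g(t_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad \varepsilon\sim N(0,\Sigma),\qquad I\le\Sigma\le\kappa I, \tag{1.1}$$
with $\Sigma$ and $\kappa$ known. The lower bound on $\Sigma$ only fixes the units. We write $g$ also for the vector of values $g(t_i)$, and $|\cdot|$ for the Euclidean norm.

Let $g_\lambda=A(\lambda)y$, $0\le\lambda\le\infty$, be the fitted values of a generalized smoothing spline with $m\ge1$ unpenalized regression functions. Wahba [14] showed that this is the posterior mean under a partially improper prior. She proposed it as a hedge against errors in the regression model, whose Gauss–Markov fit is $g_\infty$. The best possible choice of $\lambda$ has risk
$$r(g)=\min_\lambda E|g_\lambda-g|^2 . \tag{1.2}$$
Apart from a factor $n$, the loss in (1.2) is the one used in [14].

For white noise, [14, Theorem 2(iii)] estimates the best $\lambda$ by minimizing an unbiased estimate of the risk, following [4]. This proposal is now well understood. When $\Sigma=I$, Kneip [9] bounded its excess risk by $C(\sqrt{r(g)}+1)$. Bellec and Yang [1] reduced the excess to an absolute constant by averaging splines.

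A remark at the end of [14, Section 3] extends the results there to a known $\Sigma$. The Bayesian interpretation and the unbiased risk estimate do carry over. So do the bounds of [1,9], if the loss is weighted by $\Sigma^{-1}$. That weighting, however, discounts errors exactly where the data are poor. For the original loss, it guarantees only a risk of order $\kappa\,r(g)$.

We determine what can be achieved for the original loss. Put
$$\Psi(r)=\kappa\log\Big(1+\frac{\min(r,\kappa)^2}{\kappa}\Big). \tag{1.3}$$
We construct an estimate with risk at most $r(g)+C\Psi(r(g))$, and show that this is unimprovable in the worst case over kernels and covariances. The function $\Psi$ is of order $r^2$ up to $r=\sqrt\kappa$. It then grows logarithmically and levels off at $\kappa\log(1+\kappa)$. Thus not knowing $\lambda$ can square the risk, and the largest relative price is of order $\sqrt\kappa$. The case $\kappa=1$ gives the constant excess risk of [1].

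Smoothing parameter selection with correlated errors is studied in [7,15]. The closest nonasymptotic results are those of Cavalier and Golubev [3] and Golubev [8], where the smoothers, covariance and loss are simultaneously diagonal, and of Dalalyan and Salmon [6], where the remainder is the largest eigenvalue of $\Sigma$ times a complexity term. In the diagonal setting the squared bias increases with $\lambda$. Here it need not, and our lower bounds exploit cancellation in the bias. Such cancellation is familiar in pointwise density estimation [12].

Section 2 gives the lower bound for polynomial splines. Section 3 describes the estimate and gives the general lower bound. The upper bound is proved in Section 4, and Section 5 contains some comparisons.

## 2. Polynomial splines when half of the data are imprecise

Let $n=2N$ and
$$t_i=\frac{i}{n+1},\qquad \Sigma=\operatorname{diag}(\underbrace{1,\dots,1}_{N},\underbrace{\kappa,\dots,\kappa}_{N}). \tag{2.1}$$
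The smoothing spline of degree $2m-1$ minimizes
$$\sum_i\frac{(y_i-f(t_i))^2}{\Sigma_{ii}}+\lambda\int_0^1(f^{(m)})^2$$
over the Sobolev space $W_2^{(m)}$. By an estimate we mean any measurable, possibly randomized, function of $y$. It need not be a spline.

**Theorem 1.** Let $m\ge2$ and assume (1.1) and (2.1). There are positive constants $c_m,C_m$, and an absolute constant $C$, with the following properties.

(i) Suppose $C_m\le R\le\sqrt\kappa$ and $n\ge C_mR^{1/(2m-1)}$. Then there are $g^0,g^1\in W_2^{(m)}$ with $r(g^0),r(g^1)\le R$ such that every estimate $\tilde g$ satisfies
$$\max_{j=0,1}E_{g^j}|\tilde g-g^j|^2\ge c_mR^2 .$$

(ii) There is an estimate whose risk is at most $C\min\{r(g)^2,\sqrt\kappa\,r(g)\}$ for every $g$.

(iii) If $\kappa\ge C_m^2$ and $n\ge C_m\kappa^{1/(4m-2)}$, then
$$c_m\sqrt\kappa\ \le\ \inf_{\tilde g}\sup_g\frac{E_g|\tilde g-g|^2}{r(g)}\ \le\ C\sqrt\kappa .$$

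**Proof:** Part (ii) is contained in Theorem 2 below. Part (iii) follows from (ii) and from (i) with $R=\sqrt\kappa$. We prove (i), with constants depending only on $m$.

Rescale the axis so that the precise observations are at $I_-=\{-N+1,\dots,0\}$ and the imprecise ones at $I_+=\{1,\dots,N\}$. This only rescales $\lambda$. For an integer $h$ with $4m\le h\le N$, put $x=N/h$ and give $W_2^{(m)}$ the Hilbert norm
$$\|f\|_h^2=\sum_{i\in I_-}f(i)^2+h^{2m}\int(f^{(m)})^2 .$$
Let $\Pi_\pm$ be the evaluation maps on $I_\pm$. Then $\Pi_-$ has norm at most one. Also $\Pi_-^*u$ is the spline with $\lambda=h^{2m}$ fitted to data $u$ on $I_-$ alone. In particular, it is a polynomial of degree less than $m$ on $t\ge0$.

*The variance.* We first note that
$$h^{2j+1}|f^{(j)}(i)|^2\le C\|f\|_h^2,\qquad i\in I_-,\quad 0\le j<m. \tag{2.2}$$
To see this, take a block of $h$ consecutive points of $I_-$ containing $i$. Write $f$ as its Taylor polynomial $p$ of degree $m-1$ at $i$ plus a remainder. On the block the remainder is at most $h^{-1/2}\|f\|_h$ in absolute value, so the sum of $p^2$ over the block is at most $4\|f\|_h^2$. This sum is at least $ch^{2j+1}|p^{(j)}(i)|^2$. Indeed, the Gram matrices $\big(h^{-1}\sum_{l=1}^h(l/h)^{j+k}\big)_{0\le j,k<m}$ are positive definite for $h\ge m$ and have a positive definite limit.

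Taylor's formula at $0$ now gives
$$f(i)^2\le CN^{-1}x^{2m}\|f\|_h^2,\qquad i\in I_+ .$$
The factor $x^{2m}$ improves to $x^{2m-1}$ if $f$ is a polynomial of degree less than $m$ on $t\ge0$. Put $\Gamma=\Pi_+\Pi_+^*$. Since $\Pi_+\Pi_-^*$ has rank at most $m$, we obtain
$$\operatorname{Tr}\Gamma\le Cx^{2m},\qquad \|\Pi_+\Pi_-^*\|_F^2\le Cx^{2m-1}, \tag{2.3}$$
where $\|\cdot\|_F$ is the Frobenius norm.

The spline fitted to all the data with $\lambda=h^{2m}$ is
$$f=(I+\Pi_+^*\Pi_+/\kappa)^{-1}(\Pi_-^*y_-+\Pi_+^*y_+/\kappa).$$
Its covariance operator is at most $I$, because $\Pi_-^*\Pi_-\le I$. By (2.2), its total variance on $I_-$ is at most $Cx$. On $I_+$ we have
$$\Pi_+f=(I+\Gamma/\kappa)^{-1}(\Pi_+\Pi_-^*y_-+\Gamma y_+/\kappa).$$
By (2.3), the total variance there is at most $C(x^{2m-1}+x^{4m}/\kappa)$.

If $x^{2m-1}\le\sqrt\kappa$, then $x^{4m}/\kappa\le x^2\le x^{2m-1}$, since $m\ge2$. The whole variance is then at most $C_1x^{2m-1}$, with $C_1\ge1$. The Gauss–Markov fit has no larger variance, since it is best among linear estimates unbiased for polynomials of degree less than $m$.

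Set $x_*=(R/2C_1)^{1/(2m-1)}$ and $h=\lceil N/x_*\rceil$. If $C_m$ is large enough, then $4m\le h\le N$ and $x_*/2\le x\le x_*$. Both fits therefore have total variance at most $R/2$.

*The two means.* Fix a smooth $\psi\ge0$ supported in $[-3/4,-1/4]$ and equal to one on $[-5/8,-3/8]$. Let $M_m$ be the cardinal B-spline of order $m$, supported on $[0,m]$. Define $f_1$ to vanish for $t\le-3h/4$ and to satisfy
$$f_1^{(m)}(t)=h^{-m}\sum_j\psi(j/h)M_m(t-j).$$
This derivative is nonnegative, is at most $Ch^{-m}$, and vanishes outside $[-3h/4,0]$. Its integral is at least $ch^{1-m}$. Hence
$$0\le f_1(t)\le C\quad(t\le0),\qquad f_1(t)\ge c(t/h)^{m-1}\quad(t\ge0).$$

The integral $\int M_m(t-j)f^{(m)}(t)\,dt$ is the $m$-th forward difference of $f$ at $j$. Summation by parts therefore gives
$$\int f_1^{(m)}f^{(m)}=\sum_i\beta_if(i),$$
where $|\beta_i|\le Ch^{-2m}$ and $\beta_i=0$ outside $[-3h/4,0]$. It follows that $f_1=\Pi_-^*u$ with $u_i=f_1(i)+h^{2m}\beta_i$, and that
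$$|u|^2\le Ch,\qquad |\Pi_+f_1|^2\ge chx^{2m-1}.$$

Let $f_0$ be the least squares polynomial of degree less than $m$ fitted to $u$ on $I_-$. The polynomial bound above, applied with $N$ in place of $h$, gives $|\Pi_+f_0|^2\le C|\Pi_-f_0|^2\le C|u|^2$. For $C_m$ large enough, we conclude that
$$|\Pi_+(f_1-f_0)|^2\ge cR|u|^2 .$$
Multiplying $u,f_0,f_1$ by a common constant, we can arrange that
$$|u|^2\le R/2,\qquad |\Pi_+(f_1-f_0)|^2=c_1R^2,$$
where $0<c_1\le1$ depends only on $m$.

Let $g^j$ be any smooth function equal to $u$ on $I_-$ and to $f_j$ on $I_+$. Adding data that lie exactly on a fitted curve does not change the fit, as in the leaving-out-one lemma of [4]. Thus the Gauss–Markov fit to $g^0$ is $f_0$, and the spline with $\lambda=h^{2m}$ fitted to $g^1$ is $f_1$. In both cases the bias vanishes on $I_+$. On $I_-$ the squared bias is at most $|u|^2$, by comparison with the zero function. Hence $r(g^j)\le R$.

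Finally, $|g^1-g^0|^2=c_1R^2$, while the squared Mahalanobis distance between the two means is $c_1R^2/\kappa\le1$. Every test between them has average error probability at least $P\{N(0,1)>1/2\}>0.3$. Applying this to the test that chooses the mean nearer to $\tilde g$ gives maximum risk at least $0.3\,c_1R^2/4$. ∎

The proof uses only two fits, Gauss–Markov regression and one fixed spline. The price is already incurred in deciding whether to hedge at all. The precise data have the same law under both means, and the imprecise data cannot reliably tell which extrapolation is right.

## 3. Generalized splines with a known covariance

We now take the setting of [14, Section 3]. The regression functions $\phi_1,\dots,\phi_m$ belong to a reproducing kernel Hilbert space $H_K$, and $T=(\phi_k(t_i))$ has rank $m$. The orthogonal complement of their span has kernel $Q$, and $P_Q$ is the projection onto it. Put $Q_n=(Q(t_i,t_j))$. The generalized spline minimizes
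$$(y-f)'\Sigma^{-1}(y-f)+\lambda\|P_Qf\|_K^2 . \tag{3.1}$$
Its fitted values at $\lambda=0$ and $\lambda=\infty$ are defined as limits.

To describe our estimate, let
$$V(\lambda)=\operatorname{Tr}A(\lambda)\Sigma A(\lambda)',$$
$$H(\lambda)=(y-g_\lambda)'\Sigma^{-1}(y-g_\lambda)+2\operatorname{Tr}A(\lambda)+V(\lambda),$$
$$X(\lambda)=H(\lambda)-\min H,\qquad G(x)=\kappa\log\Big(1+\frac{\min(x,\kappa)}{\sqrt\kappa}\Big).$$
The criterion $H$ charges for bias in the weighted norm, where it can be estimated accurately, and adds the unweighted variance, which is known.

For a probability measure $\pi$ on $[0,\infty]$, put $g_\pi=\int g_\lambda\,d\pi$ and
$$\Phi(\pi)=|y-g_\pi|^2+\int\Big\{2\operatorname{Tr}A(\lambda)\Sigma+\tfrac12|g_\lambda-g_\pi|^2+\gamma G(X(\lambda))\Big\}d\pi(\lambda). \tag{3.2}$$
Let $\hat\pi$ minimize $\Phi$, and set $\hat g=g_{\hat\pi}$. A minimizer exists by compactness. Since $\Phi$ equals $\frac12|y-g_\pi|^2$ plus a term linear in $\pi$, the vector $\hat g$ is unique, and hence continuous in $y$.

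Without its last term, (3.2) is the Q-aggregation criterion of [5,10], in the form used in [1]. The new ingredient is the data-dependent penalty $G(X)$.

**Theorem 2.** There are positive absolute constants $\gamma,c,C$ such that the following hold under (1.1).

(i) Let $m\ge1$, $\kappa\ge1$ and $R\ge2m$. There is a problem of the form (3.1), with $\Sigma$ diagonal and all variances in $\{1,\kappa\}$, in which every estimate satisfies
$$\sup_{g:\ r(g)\le R}\big\{E_g|\tilde g-g|^2-r(g)\big\}\ge c\,\Psi(R).$$

(ii) In every problem of the form (3.1) with $m\ge1$, and for every $g$,
$$E_g|\hat g-g|^2\le r(g)+C\,\Psi(r(g)).$$

(iii) In the setting of (ii), both $\hat g$ and the spline $g_{\tilde\lambda}$ nearest to $\hat g$ have risk at most $C\min\{r(g)^2,\sqrt\kappa\,r(g)\}$.

**Proof:** (i) Take the index set $\{1,\dots,n\}$. Let the $\phi_j$ be the indicators of the first $m$ points. Give these points variance one, and let $Q$ vanish on them. Then $A(\lambda)=I_m\oplus A^\circ(\lambda)$ and $r=m+r^\circ$, where the circle refers to the remaining coordinates.

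Put the prior $N(0,\nu I)$ on the first $m$ means. Their Bayes risk tends to $m$ as $\nu\to\infty$, and their observations merely randomize the estimate of the other means. It therefore suffices to bound the excess risk on the remaining coordinates, over means with
$$r^\circ\le x:=\min(R/2,\kappa).$$
Put $\ell=\log(1+x^2/\kappa)$. Since $1\le x\le\kappa$, we have
$$\Psi(R)\le4\kappa\ell,\qquad x\log(1+x)\le\kappa\ell\le x^2 . \tag{3.3}$$

Suppose first that $x\ge x_0$, a large absolute constant. Set
$$w=\sqrt{\kappa\ell}/12\ge1,\qquad M=\lfloor x/(3w)\rfloor\ge4 .$$
Use coordinate vectors $e_1,\dots,e_M$ with variance one and $\bar e_0,\dots,\bar e_M$ with variance $\kappa$. For $1\le j\le M$ and $0\le k\le M$, define
$$v_j=e_j+\sqrt{w/2}\,(\bar e_j-\bar e_{j-1}),$$
$$g^k=\sqrt w\sum_{j\le k}v_j+\sqrt w\sum_{j>k}e_j=\sqrt w\sum_{j=1}^Me_j+\frac{w}{\sqrt2}(\bar e_k-\bar e_0).$$

Let $U=(v_1,\dots,v_k)$. The vectors $e_j$, $j>k$, are $\Sigma^{-1}$-orthogonal to its columns. Hence the Gauss–Markov fit on $U$ has squared bias $(M-k)w$ at $g^k$. Since $U'\Sigma^{-1}U\ge I$, its variance is at most $\operatorname{Tr}UU'=k(1+w)$. Its risk at $g^k$ is thus at most $2Mw\le2x/3$.

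One family of splines approximates all these fits. Take
$$Q^\circ=\sum_{j=1}^M\delta^jv_jv_j'+\delta^{M+1}I,\qquad \lambda_k=\delta^{k+1/2}.$$
As $\delta\to0$,
$$\delta^{-1/2}UU'\le Q^\circ/\lambda_k\le\delta^{-k}UU'+o(1)I .$$
We use the decreasing limit [14, (3.6)]
$$\lim_{\nu\to\infty}(\Sigma+\nu UU')^{-1}=\Sigma^{-1}-\Sigma^{-1}U(U'\Sigma^{-1}U)^{-1}U'\Sigma^{-1}.$$
Its right side is continuous in $\Sigma$, so $(\Sigma+Q^\circ/\lambda_k)^{-1}$ is squeezed to the same limit. Consequently $A^\circ(\lambda_k)=I-\Sigma(\Sigma+Q^\circ/\lambda_k)^{-1}$ tends to the Gauss–Markov projection on $U$, interpreted as zero when $k=0$. Fix $\delta$ so small that $r^\circ(g^k)\le x$ for all $k$.

Distinct $g^k$ are at distance $w$, and the Kullback–Leibler divergence between their laws is $w^2/(2\kappa)=\ell/288$. Moreover,
$$M+1\ge\frac{x}{3w}=4\Big(\frac{e^\ell-1}{\ell}\Big)^{1/2}\ge4e^{\ell/4}.$$
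By Fano's inequality [13, Chapter 2], every rule for identifying $k$ has average error probability at least
$$1-\frac{\ell/288+\log2}{\log(M+1)}\ge\frac12 .$$
So every estimate has risk at least $w^2/8=\kappa\ell/1152$ at some $g^k$. By (3.3), $x$ is at most half of this if $x_0$ is large enough. The excess risk is then at least $c\Psi(R)$.

If $x<x_0$, then $\Psi(R)\le4x_0^2$, so a constant lower bound suffices. Use a single coordinate with variance one and $Q^\circ=1$. Then $r^\circ(0)=0$ and $r^\circ(1)=1/2$. We argue as in [2]. If $E_0\tilde g^2\le0.01$, the Cauchy–Schwarz inequality gives $E_1\tilde g\le0.1\sqrt e$, whence $E_1(\tilde g-1)^2>0.69$. The excess risk is therefore at least $0.01$ at one of the two means.

(ii) This is proved in Section 4.

(iii) Formula (4.2) below gives $r(g)\ge1$. Also $\Psi(r)\le\min(r^2,\sqrt\kappa\,r)$. The claim for $\hat g$ thus follows from (ii). If $\lambda_0$ attains (1.2), then
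$$|g_{\tilde\lambda}-g|\le|g_{\lambda_0}-g|+2|\hat g-g|,$$
which gives the other claim. ∎

## 4. A representation of $A(\lambda)$ and the proof of the upper bound

Let $B$ be an $(n-m)\times n$ matrix of full rank with $BT=0$. The calculation in [14, (3.3), (4.7)], with $Q_n+\lambda\Sigma$ as the matrix $M$ there, gives
$$I-A(\lambda)=\lambda\Sigma B'(BQ_nB'+\lambda B\Sigma B')^{-1}B .$$
Choose $B$ so that $B\Sigma B'=I$ and $BQ_nB'=\operatorname{diag}(\mu_{m+1},\dots,\mu_n)$. Add $m$ initial rows to obtain a square matrix $F$ with $F\Sigma F'=I$. Then
$$A(\lambda)=F^{-1}D(\lambda)F,\qquad D(\lambda)=\operatorname{diag}(a_k(\lambda)). \tag{4.1}$$
Here $a_k=1$ for $k\le m$, and $a_k=\mu_k/(\mu_k+\lambda)$ otherwise, with $a_k\equiv0$ if $\mu_k=0$. Each $a_k$ is continuous and nonincreasing, with values in $[0,1]$.

Write $Fy=\theta+\xi$, where $\theta=Fg$ and $\xi\sim N(0,I)$. The loss becomes $|v|_W^2=v'Wv$ with $W=(FF')^{-1}$. This matrix has the same eigenvalues as $\Sigma$, but need not be diagonal. We have
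$$V(\lambda)=\sum_kW_{kk}a_k^2\ge1, \tag{4.2}$$
and we denote the weighted squared bias by $b(\lambda)=\sum_k(1-a_k)^2\theta_k^2$.

Fix $g$, write $r=r(g)$, and let $\lambda_0$ attain (1.2). Since $W\ge I$, we have $b(\lambda_0)+V(\lambda_0)\le r$. Put $\Delta(\lambda)=D(\lambda)-D(\lambda_0)$ and
$$s(\lambda)=\max\{b(\lambda)+V(\lambda),\,r\},$$
$$d(\lambda)=|g_\lambda-g_{\lambda_0}|=|\Delta(\theta+\xi)|_W,$$
$$Z(\lambda)=2\xi'W\Delta(\theta+\xi)-2\operatorname{Tr}W\Delta .$$

In this section, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $C$ denotes an absolute constant. We use the moment form of the Hanson–Wright inequality [11], with a linear term added: for every vector $v$, matrix $M$ and $p\ge1$,
$$\|v'\xi+\xi'M\xi-\operatorname{Tr}M\|_p\le C\big\{\sqrt p\,(|v|+\|M\|_F)+p\|M\|_{\rm op}\big\}. \tag{4.3}$$
The function $G$ is concave and nondecreasing, with $G(0)=0$, and
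$$\tfrac12\min(\sqrt\kappa\,x,\kappa)\le G(x)\le\sqrt\kappa\,x. \tag{4.4}$$

We begin with a standard chaining bound. Related bounds are used for ordered smoothers in [1,8,9].

**Lemma 1.** Let $Y$ have continuous paths on $J\subset[0,\infty]$. Let $\varphi:J\to\mathbb R$ have oscillation at most $N^2$, where $N\ge1$. Suppose that $\alpha,\beta\ge0$ and that, for all $p\ge1$ and $\lambda,\nu\in J$,
$$\|Y(\lambda)\|_p\le\alpha\sqrt p+\beta p,$$
$$\|Y(\lambda)-Y(\nu)\|_p\le(\alpha\sqrt p+\beta p)\,|\varphi(\lambda)-\varphi(\nu)|^{1/2}.$$
Then $\|\sup_J|Y|\|_p\le C(\alpha\sqrt q+\beta q)$, where $q=4+p+\log N$.

**Proof:** By continuity we may take $J$ finite. For each $j\ge0$, choose a net of at most $2\cdot4^jN^2$ points which approximates every value of $\varphi$ within $4^{-j}$. Link each net point to a nearest point of the preceding net. The largest increment at level $j\ge1$ has $L^q$ norm at most
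$$(2\cdot4^jN^2)^{1/q}\,2^{1-j}(\alpha\sqrt q+\beta q)\le C2^{-j/2}(\alpha\sqrt q+\beta q).$$
The same bound with $j=0$ holds for the largest value on the first net. For large $j$, the net represents every value of $\varphi$ exactly, and points with equal $\varphi$ have almost surely equal $Y$. Summing over $j$ proves the lemma. ∎

The next lemma limits how far the bias can move as $\lambda$ varies. Define
$$\rho(\lambda,\nu)^2=E|g_\lambda-g_\nu|^2=|(D(\lambda)-D(\nu))\theta|_W^2+\sum_kW_{kk}(a_k(\lambda)-a_k(\nu))^2,$$
and put $\rho(\lambda)=\rho(\lambda,\lambda_0)$.

**Lemma 2.** (a) There is a function $\varphi_1$ with $|\varphi_1(\lambda)|\le\rho(\lambda)^2$ and
$$\rho(\lambda,\nu)^2\le2\kappa|\varphi_1(\lambda)-\varphi_1(\nu)|.$$

(b) For $S\ge r$, there is a function $\varphi_2$ on $J_S=\{\lambda:s(\lambda)\le S\}$ with $|\varphi_2|\le2Sr$ and
$$\rho(\lambda,\nu)^2\le2|\varphi_2(\lambda)-\varphi_2(\nu)|.$$

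**Proof:** For real $u,v$ we have $(u-v)^2\le2\big|u|u|-v|v|\big|$. All the $\Delta_k$ move in the same direction as $\lambda$ varies. Hence, for any weights $w_k\ge0$, the nondecreasing function $\varphi=\operatorname{sign}(\lambda-\lambda_0)\sum w_k\Delta_k^2$ satisfies
$$\sum_kw_k(a_k(\lambda)-a_k(\nu))^2\le2|\varphi(\lambda)-\varphi(\nu)|. \tag{4.5}$$
Taking $w_k=1+\theta_k^2$ and using $I\le W\le\kappa I$ proves (a).

For (b), let $l(\lambda)=\sum_kW_{kk}^{1/2}|\theta_k\Delta_k|$. If $1\ge a\ge a'\ge0$, then $a-a'\le a(1-a')$. This inequality is also used in [8, Lemma 5]. By Cauchy–Schwarz,
$$l(\lambda)^2\le V(\min(\lambda,\lambda_0))\;b(\max(\lambda,\lambda_0))\le Sr\qquad\text{on }J_S .$$
Put $\bar l=\operatorname{sign}(\lambda-\lambda_0)\,l$. The triangle inequality and monotonicity give
$$|(D(\lambda)-D(\nu))\theta|_W\le|\bar l(\lambda)-\bar l(\nu)|\le2\sqrt{Sr}.$$
Also $\sum W_{kk}\Delta_k^2\le\max\{V(\lambda),V(\lambda_0)\}\le S\le Sr$. By (4.5), the function
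$$\varphi_2=\sqrt{Sr}\;\bar l+\operatorname{sign}(\lambda-\lambda_0)\sum_kW_{kk}\Delta_k^2,$$
whose two terms are both nondecreasing, has the required properties. ∎

**Lemma 3.** There is a random variable $\eta\ge1$, with $\|\eta\|_p$ bounded in terms of $p$ alone, such that for all $\lambda$,
$$|Z|/\sqrt\kappa+d\le\eta\,s^{3/4}r^{1/4}\le s/2+8\eta^4r, \tag{4.6}$$
$$G(X(\lambda))-G(X(\lambda_0))\ge\tfrac12G(s(\lambda))-24\eta^4G(r). \tag{4.7}$$

**Proof:** Expanding $H$ gives
$$H=|\xi|^2+b+V+\sum a_k^2+\omega,$$
where
$$\omega=2\sum(1-a_k)^2\theta_k\xi_k-\sum(2a_k-a_k^2)(\xi_k^2-1).$$
By (4.3) and $W^2\le\kappa W$, each of $\omega$, $Z/\sqrt\kappa$ and $d$ has increments of $L^p$ norm at most $Cp\,\rho(\lambda,\nu)$. For $d$, use $|d(\lambda)-d(\nu)|\le|g_\lambda-g_\nu|$ and apply (4.3) to the squared norm of the noise part. At $\lambda_0$ we have $Z=d=0$ and $\|\omega\|_p\le Cp\sqrt r$.

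Lemma 1, with $\varphi=\varphi_2/(Sr)$, now gives
$$\Big\|\sup_{J_S}\big(|\omega|+|Z|/\sqrt\kappa+d\big)\Big\|_p\le Cp\sqrt{Sr}.$$
Define
$$\eta=1+\sup_\lambda\frac{|\omega|+|Z|/\sqrt\kappa+d}{s^{3/4}r^{1/4}} .$$
The range $2^{j-1}r\le s\le2^jr$ contributes at most $Cp2^{-j/4}$ to $\|\eta\|_p$. Summing over $j\ge1$ bounds the moments. The second inequality in (4.6) follows by treating $s\ge16\eta^4r$ and $s<16\eta^4r$ separately.

The bounds in (4.6) apply to $|\omega|$ as well. Since $\sum a_k^2\le V$, they give
$$H(\lambda)-|\xi|^2\ge s(\lambda)/2-9\eta^4r,\qquad H(\lambda_0)-|\xi|^2\le3\eta^4r .$$
Hence $X(\lambda_0)\le12\eta^4r$ and $s(\lambda)\le2X(\lambda)+24\eta^4r$. By concavity, $G$ is subadditive and $G(tx)\le tG(x)$ for $t\ge1$. This proves (4.7). ∎

For distant values of $\lambda$ we need a second bound, which uses the quadratic term in (3.2).

**Lemma 4.** There are an absolute constant $C_0\ge1$ and a random variable $\zeta\ge0$, with $P(\zeta>x)\le e^{-x}$, such that for all $\lambda$,
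$$Z-d^2/4\le C_0\{G(s)+\kappa(1+\zeta)\}.$$

**Proof:** Write $Z-d^2/4=Y-\rho^2/4$. Then $Y=v'\xi+\xi'M\xi-\operatorname{Tr}M$, where
$$v=(2I-\tfrac12\Delta)W\Delta\theta,\qquad M=(2I-\tfrac14\Delta)W\Delta .$$
Let $t\ge\sqrt\kappa$. On the set $\{\rho\le t\}$ we have
$$|v|+\|M\|_F\le C\sqrt\kappa\,t,\qquad \|M\|_{\rm op}\le C\kappa,$$
$$|v(\lambda)-v(\nu)|\le Ct\rho(\lambda,\nu),\qquad \|M(\lambda)-M(\nu)\|_F\le C\sqrt\kappa\,\rho(\lambda,\nu).$$
These follow from $\|\Delta\|_{\rm op}\le1$, $W^2\le\kappa W$, and
$$|(\Delta(\lambda)-\Delta(\nu))W\Delta(\nu)\theta|\le\|(\Delta(\lambda)-\Delta(\nu))W^{1/2}\|_F\,|\Delta(\nu)\theta|_W\le t\rho(\lambda,\nu).$$
By (4.3), with $\alpha=C\sqrt\kappa\,t$ and $\beta=C\kappa$,
$$\|Y(\lambda)\|_p\le\alpha\sqrt p+\beta p,\qquad \|Y(\lambda)-Y(\nu)\|_p\le(\alpha\sqrt p+\beta p)\frac{\rho(\lambda,\nu)}{\sqrt\kappa}.$$

Partition $[0,\infty]$ into cells indexed by the least integers $i,j\ge0$ for which
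$$\min(s(\lambda),\kappa)\le2^i\sqrt\kappa,\qquad \rho(\lambda)^2\le2^j\kappa .$$
On cell $(i,j)$, Lemma 1 applies with $t^2=2^j\kappa$ and $N^2=8\cdot4^i2^j$. Indeed, if $2^i<\sqrt\kappa$, the cell lies in $J_S$ with $S=2^i\sqrt\kappa$, where $S\ge r$ unless the cell is empty. We then take $\varphi=2\varphi_2/\kappa$. If $2^i\ge\sqrt\kappa$, we take $\varphi=2\varphi_1$.

Fix $x\ge0$ and apply Markov's inequality with $p=1+x+i+j$. Except with probability $e^{-p}$, throughout the cell,
$$|Y|\le C\kappa(2^{j/2}\sqrt p+p)\le2^j\kappa/16+C\kappa p .$$
On the cell, $\rho^2/4\ge(2^j-1)\kappa/8$. Since $Cj-2^j/16$ is bounded above,
$$Y-\rho^2/4\le C\kappa(1+x+i).$$
The definition of $i$ gives $\kappa i\le\kappa+G(s)/\log2$. The exceptional probabilities sum to at most $e^{-1-x}(1-e^{-1})^{-2}\le e^{-x}$. Thus the asserted inequality holds with $x$ in place of $\zeta$, with probability at least $1-e^{-x}$. Take $\zeta$ to be the least $x\ge0$ for which it holds. ∎

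**Lemma 5.** The random variable
$$\Omega=\sup_\lambda\{Z-d^2/4-27C_0G(s)\}_+$$
satisfies $\|\Omega\|_4\le CG(r)$.

**Proof:** If $r\ge\sqrt\kappa$, this follows from Lemma 4 and (4.4). Otherwise put $q=(\sqrt\kappa/r)^{1/6}$, so that $1\le q\le\sqrt\kappa$. There are three ranges of $s$.

If $s\le\sqrt\kappa$, then (4.4) and (4.6) give
$$Z\le G(s)+8\eta^4\sqrt\kappa\,r .$$

If $\sqrt\kappa\le s\le q\sqrt\kappa$, then (4.6) gives $Z\le\kappa\eta q^{-3/4}$. Since $u\le\frac12+128u^8$ for $u\ge0$,
$$Z\le\kappa/2+128\eta^8\kappa q^{-6}\le G(s)+128\eta^8\sqrt\kappa\,r .$$

If $s\ge q\sqrt\kappa$, then $G(s)\ge\kappa\log(1+q)\ge\kappa/2$. Lemma 4 gives
$$Z-d^2/4-27C_0G(s)\le C_0\kappa(\zeta-24\log q)_+ .$$
The right side has $L^4$ norm at most $C\kappa q^{-6}=C\sqrt\kappa\,r$.

Since $\sqrt\kappa\,r\le2G(r)$, these three bounds prove the lemma. ∎

**Proof of Theorem 2(ii):** Take $\gamma=54C_0+2$ and write $L_0=|g_{\lambda_0}-g|^2$.

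Along the segment from $\hat\pi$ to the point mass $\delta_{\lambda_0}$, the criterion $\Phi$ is quadratic. Its initial slope is nonnegative and its leading coefficient is $\frac12|\hat g-g_{\lambda_0}|^2$. Hence
$$\Phi(\hat\pi)+\tfrac12|\hat g-g_{\lambda_0}|^2\le\Phi(\delta_{\lambda_0}).$$
Substitute $y=g+\varepsilon$ and use
$$\int|g_\lambda-\hat g|^2d\hat\pi+|\hat g-g_{\lambda_0}|^2=\int d(\lambda)^2\,d\hat\pi .$$
As in [1, Lemma 5.1], this yields
$$|\hat g-g|^2\le L_0+\int\big\{Z-d^2/2-\gamma G(X)+\gamma G(X(\lambda_0))\big\}\,d\hat\pi .$$
By (4.7) and the definition of $\Omega$,
$$|\hat g-g|^2+\int\{d^2/4+G(s)\}\,d\hat\pi\le L_0+\Omega+24\gamma\eta^4G(r). \tag{4.8}$$
Taking expectations bounds the risk by $r+CG(r)$. If $r\ge\sqrt\kappa$, then $G(r)\le\Psi(r)$, as required.

If $r<\sqrt\kappa$, we use the integral in (4.8). Where $s\le\sqrt\kappa$, (4.4) and (4.6) give
$$\sqrt\kappa\,d\le\eta\sqrt\kappa\,s\le2\eta G(s).$$
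Elsewhere, $\sqrt\kappa\,d\le\kappa+d^2/4\le2G(s)+d^2/4$. Therefore
$$|\hat g-g_{\lambda_0}|\le\int d(\lambda)\,d\hat\pi\le\frac{2\eta}{\sqrt\kappa}\big\{L_0+\Omega+24\gamma\eta^4G(r)\big\}.$$
By (4.3), $\|L_0\|_4\le Cr$, and by (4.4), $G(r)\le\sqrt\kappa\,r$. Hölder's inequality and Lemmas 3 and 5 now give $E|\hat g-g_{\lambda_0}|^2\le Cr^2$. The risk is thus at most $2r+Cr^2$. In this range $1\le r$ and $r^2\le2\Psi(r)$, which completes the proof. ∎

## 5. Comparison with unbiased risk estimation

For a known covariance, the rule of [14, Theorem 2(iii)] minimizes
$$|y-g_\lambda|^2+2\operatorname{Tr}A(\lambda)\Sigma .$$
Its instability under very unequal variances is known [3]. A small example shows that it does not attain the bounds of Theorem 2. Take $n=2$, $T=(1,0)'$, $Q_n=\operatorname{diag}(0,1)$ and $\Sigma=\operatorname{diag}(1,\kappa)$. The rule estimates the second mean by $(1-\kappa/y_2^2)_+y_2$, and so does the rule based on the weighted loss. At $g=0$, both have risk $1+c\kappa$ for an absolute $c>0$, although $r(0)=1$. Thus both can lose a factor of order $\kappa$, whereas $\hat g$ never loses more than a factor of order $\sqrt\kappa$.

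In the original units, suppose the eigenvalues of the error covariance lie in $[\alpha,\beta]$ and the best spline has total risk $r$. The excess risk in Theorem 2(ii) is then at most
$$C\beta\log\Big(1+\frac{\min(r,\beta)^2}{\alpha\beta}\Big).$$
Relative to $r$, this bound reaches its largest order when $r$ is comparable to the geometric mean $\sqrt{\alpha\beta}$. It is negligible when $r$ is much larger than $\beta\log(1+\beta/\alpha)$. Our lower bounds are therefore consistent with asymptotic optimality for a fixed condition number and $r/\alpha\to\infty$.

The lower bounds are worst-case statements, and particular kernels and covariances can be easier. Theorem 1 shows that polynomial splines of every order $m\ge2$ attain the worst case for $C_m\le R\le\sqrt\kappa$, once $n$ is large enough. The logarithmic range has been shown to be sharp only for the kernels constructed in Section 3. We have not tried to optimize the numerical constants, including $\gamma$.
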